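# On Partial Optimal Transport at Relative Accuracy: Exact Feasibility and Wasserstein Projections in Subpolynomial Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for Partial Optimal Transport (POT) reach exact feasibility by rounding, and their iteration count grows with the largest entry of the cost matrix. We overcome this when the cost is the $p$-th power of an arbitrary metric, for every fixed $p\ge1$. On polynomially bounded inputs with integer masses, we compute an exactly feasible plan of cost at most $1+\varepsilon$ times the optimum, in $n^{2+o(1)}\varepsilon^{-2p}$ work and $n^{o(1)}\varepsilon^{-2p}$ parallel depth. In fixed Euclidean dimension the work is almost linear in $n$.

POT is one case of our main theorem, which projects a measure, in the $p$-Wasserstein distance, onto any set defined by a fixed number of separable convex constraints. Only the transport cost carries the error $\varepsilon$. The constraints are met to any inverse-polynomial tolerance, with no assumption on Slater or Hoffman constants. The theorem also gives Wasserstein proximal steps and worst-case distributions over Wasserstein balls. Its central tool is a rounding algorithm for dual potentials.

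## Introduction

POT moves a prescribed mass $s$ between two measures at least cost. It is used when data contain outliers or overlap only in part, as in point cloud registration and color transfer. Nguyen et al. (2024) showed that the Sinkhorn solver then in use does not transport exactly $s$. They supplied a rounding procedure, Round-POT, and obtained feasible plans of additive error $\varepsilon$ in depth $\widetilde O(\|C\|_{\max}/\varepsilon)$ for unit total mass.

This approach has two limitations. First, repairing a violation of mass $\delta$ may cost $\delta\|C\|_{\max}$. Outliers make $\|C\|_{\max}$ large, while good overlap makes the optimum small. Relative accuracy can therefore need polynomially many rounds on the instances for which POT is intended. Second, the constant of the rounding procedure multiplies the iteration count. It is 23 for POT, but moment or entropy constraints admit no universal constant.

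Exact flow algorithms avoid both problems, but those with almost-linear work are sequential or have polynomial depth (Table 1). We therefore ask:

> *Can a transport problem with constrained marginals be solved in almost-linear work and subpolynomial depth, with the whole error charged to the cost as a relative error?*

| Algorithm | Costs | Error | Work | Depth |
|---|---|---|---|---|
| Nguyen et al. (2024) | arbitrary | additive $\varepsilon$ | $\widetilde O(n^2\Vert C\Vert_{\max}/\varepsilon)$ | $\widetilde O(\Vert C\Vert_{\max}/\varepsilon)$ |
| Chen et al. (2022) | arbitrary | none | $n^{2+o(1)}$ | sequential |
| van den Brand et al. (2025) | arbitrary | none | $\widetilde O(n^2)$ | $\widetilde O(\sqrt n)$ |
| Agarwal, Chang, and Xiao (2019) | planar, unit masses | relative | $\widetilde O(n+s^{3/2})$ | sequential |
| **This paper** | $\mathrm{dist}^p$, any metric | relative | $n^{2+o(1)}\varepsilon^{-2p}$ | $n^{o(1)}\varepsilon^{-2p}$ |
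| **This paper** | $\mathrm{dist}^p$ in $\mathbb R^d$ | relative | $n^{1+o(1)}\varepsilon^{-2p-d}$ | $n^{o(1)}\varepsilon^{-2p}$ |

*Table 1: Algorithms that return exactly feasible POT plans.*

The answer is yes. Our contributions are the following.

- We compute Wasserstein projections onto separable convex constraints at relative accuracy (Theorem 1). To our knowledge, Corollary 2 is the first POT algorithm to combine exact mass, relative error, almost-linear work and subpolynomial depth.
- We obtain proximal steps and optimization over Wasserstein balls, perturbing only the step size or the radius by $1+O(\varepsilon)$ (Corollary 3).
- We give a rounding algorithm for potentials that enforces one-sided constraints exactly (Theorem 7). It leads to a high-accuracy parallel solver for graph energies with arbitrary concave vertex terms (Theorem 8).

## Preliminaries

### Notation

Let $V$ be a metric space with $n$ points, with $n$ large, and let $C_{ij}=\mathrm{dist}(i,j)^p$. For measures $a,b$ of equal mass, $W(a,b)$ is the optimal transport cost, so $W^{1/p}$ is a metric. We write $a(S)=\sum_{i\in S}a_i$.

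Fix $N=n^{O(1)}$. We assume that $1\le C_{ij}\le N$ for $i\ne j$, that the source $r$ has $1\le\|r\|_1\le N$, and that $1/N\le\varepsilon\le1/4$. A positive number is *moderate* if it lies between $n^{-O(1)}$ and $n^{O(1)}$.

The symbol $\widetilde O$ hides powers of $\log n$, and $\widehat O$ hides a factor $\exp(O(\log^{0.9}n))$. Constants may depend on $p$, on the number of constraints and on the exponents in the polynomial bounds. Algorithms run on a randomized PRAM with real arithmetic and elementary functions. All guarantees hold with high probability.

An *$\varepsilon$-cover* is a family of sets $S\subseteq V$ with prices $C_S\in[1,2N]$ such that:

- $C_S\ge C_{ij}$ for all $i,j\in S$;
- each pair $i\neq j$ lies in some $S$ with $C_S\le(1+\varepsilon)C_{ij}$.

Its size is $M=\sum_S|S|$. The family of all pairs is a cover, so we may assume $M\le n^2$. In $\mathbb R^d$ with $d$ fixed, one can take $M=O(n\varepsilon^{-d}\log n)$. For each dyadic distance $R$, use a grid of side $\Theta(\varepsilon R)$ and take the union of every two occupied cells at distance $\Theta(R)$.

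### Partial Optimal Transport and Wasserstein Projection

For $r,c\in\mathbb R_+^V$ and $s\le\min(\|r\|_1,\|c\|_1)$,
$$\mathbf{POT}(r,c,s)=\min\{\langle C,X\rangle: X\ge0,\ X\mathbf1\le r,\ X^\top\mathbf1\le c,\ \mathbf1^\top X\mathbf1=s\}.$$

More generally, fix $k$ and let $G_l(b)=\sum_jG_{lj}(b_j)$ for $l=1,\dots,k$. Each $G_{lj}:[0,\|r\|_1]\to[-N,N]$ is convex and $N$-Lipschitz. Define
$$\mathcal B_\xi=\{b\ge0:\ \|b\|_1=\|r\|_1,\ G_l(b)\le\xi\text{ for all }l\},\qquad \mathrm{OPT}=\min_{b\in\mathcal B_0}W(r,b).$$
Evaluating $G_{lj}$ counts as one operation, and so does minimizing a univariate function $tx+\sum_l\nu_lG_{lj}(x)$ with $\nu\ge0$. For POT these operations are explicit.

The class includes group quotas, moment constraints and bounds on Lipschitz $f$-divergences. Any number of coordinate bounds forms a single constraint. POT corresponds to
$$G(b)=\sum_j(b_j-c_j)_+-(\|r\|_1-s).\tag{1}$$

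## Revisiting Feasibility for POT

**Theorem 1 (Wasserstein projection).** Suppose $\mathcal B_0\neq\emptyset$. Given an $\varepsilon$-cover of size $M$ and a moderate tolerance $\xi$, one can compute a plan $X\ge0$ with $\widetilde O(M)$ nonzero entries such that
$$X\mathbf1=r,\qquad X^\top\mathbf1\in\mathcal B_\xi,\qquad\langle C,X\rangle\le(1+O(\varepsilon))\,\mathrm{OPT}.$$
The work is $\widehat O(M\varepsilon^{-2p})$ and the depth is $\widehat O(\varepsilon^{-2p})$.

Since $\xi$ can be any inverse polynomial, even a rounding procedure with a polynomially large constant now gives exact feasibility.

**Corollary 2 (Exactly feasible POT).** For integer $r,c,s$, the same work and depth give a plan that satisfies all POT constraints exactly and costs at most $(1+O(\varepsilon))\,\mathbf{POT}(r,c,s)$. For real data there is a further additive error, which can be any inverse polynomial.

**Corollary 3.** Let $\xi$ be moderate, and let $F$ be a separable function of the kind above. The same bounds give a plan $X$ from $r$ to a measure $b$ with any one of the following guarantees. In (iii) the work has a further factor $1/\varepsilon$.

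- **(i) Exact projection.** Given a point of $\mathcal B_{-1/N}$: $b\in\mathcal B_0$ and $\langle C,X\rangle\le(1+O(\varepsilon))\mathrm{OPT}+\xi$.
- **(ii) Wasserstein ball.** Given $\tau$: $\langle C,X\rangle\le(1+O(\varepsilon))\tau$ and $F(b)\le\min\{F(b'):W(r,b')\le\tau\}+\xi$.
- **(iii) Proximal step.** $\langle C,X\rangle+F(b)\le\min_{b'}\{(1+O(\varepsilon))W(r,b')+F(b')\}+\xi$.

Part (iii) is a step of the scheme of Jordan, Kinderlehrer, and Otto (1998). In (ii) and (iii), $\varepsilon$ does not multiply $F$, whose range may exceed the transport cost by any polynomial factor.

*Remark.* For arbitrary costs, any relative guarantee decides bipartite perfect matching: use costs 0 and 1. The same holds for distances in $\{1,2\}$ when $\varepsilon<1/n$. Dropping the metric assumption, or making the dependence on $1/\varepsilon$ polylogarithmic, would thus solve perfect matching in $n^{2+o(1)}$ work and $n^{o(1)}$ depth.

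The proof of Theorem 1 uses the following standard fact twice.

**Lemma 4 (Multiplicative weights; Shalev-Shwartz 2012).** Let $\mathcal X$ be the probability simplex in $\mathbb R^D$, possibly with upper bounds on its coordinates. For losses with $\|L_t\|_\infty\le1$, entropic follow-the-regularized-leader satisfies
$$\frac1T\sum_{t\le T}\langle L_t,x_t-x\rangle\le2\sqrt{(\ln D)/T}\quad\text{for all }x\in\mathcal X.$$
Its iterates are exponential weights, scaled and truncated at the upper bounds, and can be computed by sorting.

## Multilevel Test for Linear Objectives

A *network* $H$ is an undirected multigraph of polynomial size, with edge set $E$, no isolated vertices, and moderate capacities $u_e$ and lengths $\ell_e$. Let $\deg v$ be the total capacity at $v$. For a potential $\phi$ on the vertices, let $\nabla_e\phi$ be its difference across $e$, and put
$$\|\phi\|_H=\min\Big\{z+\sum_eu_ey_e:\ |\nabla_e\phi|\le z\ell_e+y_e,\ \ y,z\ge0\Big\}.\tag{2}$$
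Let $B$ be the incidence matrix and $\mathcal K=\{f:|f_e|\le u_e,\ \sum_e\ell_e|f_e|\le1\}$. Linear programming duality gives $\|\phi\|_H=\max_{f\in\mathcal K}\langle\phi,Bf\rangle$. This is a fractional knapsack problem, so sorting solves both programs.

**Lemma 5 (Coarsening).** Let $H$ have total capacity $U$, and let $2\le\Lambda\le n$ be an integer. For some $\kappa=\widetilde O(1)$, one can construct a network $H'$ on a superset of the vertices, with at most $\kappa|E|$ edges and total capacity at most $\kappa U/\Lambda$. Its capacities are at least $u_{\min}/\Lambda$ and its lengths lie in $[\ell_{\min},2\Lambda\ell_{\max}]$. Moreover:

- **(a)** Every $\phi$ on $H$ has an extension $\phi'$ with $\|\phi'\|_{H'}\le\kappa\|\phi\|_H$ and $\|\phi'\|_\infty=\|\phi\|_\infty$.
- **(b)** From any $\phi'$ on $H'$ one can compute $\phi$ on $H$ with
$$\|\phi\|_H\le4\|\phi'\|_{H'},\qquad\sum_{v\in H}\deg_H(v)\,|\phi_v-\phi'_v|\le\Lambda\|\phi'\|_{H'}.$$

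The construction and (b) take $|E|\,\mathrm{poly}(\Lambda,\log n)$ work and $\mathrm{poly}(\Lambda,\log n)$ depth.

The loss $\kappa$ does not grow with $\Lambda$, so the lemma can be iterated. Let
$$\Omega(\lambda)=\{\phi:\|\phi\|_H\le1,\ \|\phi\|_\infty\le\lambda\}.$$

**Lemma 6 (Linear test).** For a vector $d$, a moderate $\lambda$ and $t>0$, a procedure $\mathrm{Test}(d,\lambda,t)$ either returns $\phi\in\Omega(\lambda)$ with $\langle\phi,d\rangle>t$, or accepts. If it accepts, then $\langle\phi,d\rangle\le\alpha_1t$ on $\Omega(\lambda)$, where $\alpha_1=\exp(O(\log^{0.55}n))$. It takes $\widehat O(|E|)$ work and $\widehat O(1)$ depth.

## Rounding Algorithm

Lemma 6 concerns a symmetric set of potentials. Constraints on marginals lead to the one-sided condition $\phi\ge0$, and a violation of that condition cannot be repaired by scaling.

Round-POT repairs a plan by moving little mass. The dual counterpart below starts from a potential that rules out all corrections of small mass, and deletes some of its level sets. For $I\subseteq\mathbb R$, define
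$$\phi^I_v=\int_0^{\phi_v}\mathbf 1_I(x)\,dx .$$
Then $\|\phi^I\|_H\le\|\phi\|_H$ and $\|\phi^I\|_\infty\le\min(|I|,\|\phi\|_\infty)$.

**Algorithm 1: Round-Dual$(H,d,\lambda)$**

1. Put $L=\lceil\log^{1/4}n\rceil$, $t_i=\frac12(3\alpha_1)^{i-L}$ and $\lambda_i=\lambda\Theta^{i-L}$. Here $\Theta\ge1$ is least such that $\lambda_0\|d\|_1\le t_0$. Set $a=0$.
2. For $i=0,\dots,L-1$:
   1. Put $\delta=t_i/\lambda_i$ and $\mathcal A=\{a-a^-+a^+:\ 0\le a^-\le a,\ a^+\ge0,\ \|a^\pm\|_1\le\delta\}$.
   2. Run $O(\Theta^2\log n)$ rounds of multiplicative weights on $(a^-,a^+)$. At each iterate $a'\in\mathcal A$, call $\mathrm{Test}(d+a',\lambda_{i+1},3t_i)$. A returned potential serves as the linear loss on $a'$.
   3. If a call accepts, set $a=a'$ and move to the next $i$.
   4. If none accepts, let $\phi$ be the average of the returned potentials. Output $\phi^I$ for $I=\{x>0:d(\{\phi>x\})>0\}$ and stop.

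**Theorem 7 (Guarantees for Round-Dual).** Let $\lambda$ be moderate and $\|d\|_1\le n^{O(1)}$. Suppose some $\psi^*$ satisfies $0\le\psi^*\le\lambda$, $\|\psi^*\|_H\le1$ and $\langle d,\psi^*\rangle\ge1$. Then Algorithm 1 returns $\psi$ with
$$0\le\psi\le\lambda,\qquad\|\psi\|_H\le1,\qquad\langle d,\psi\rangle\ge1/\alpha_2,$$
where $\alpha_2=\exp(O(\log^{0.8}n))$. Whether or not $\psi^*$ exists, it takes $\widehat O(|E|)$ work and $\widehat O(1)$ depth.

On a one-sided interval, a concave function vanishing at zero has a useful linear lower bound. Theorem 7 therefore produces ascent directions for arbitrary concave vertex terms. Put $q=\lceil\log^{0.1}n\rceil+1$ and $q'=q/(q-1)$.

**Theorem 8 (High accuracy).** On a graph of polynomial size without isolated vertices, let
$$\Phi(\phi)=\sum_vg_v(\phi_v)-\mathcal E(\phi),\qquad\mathcal E(\phi)=\sum_e|w_e\nabla_e\phi|^{q_e},$$
with moderate $w_e$ and $q_e\in[q',q]$. Let each $g_v$ be concave and $n^{O(1)}$-Lipschitz, with values and supergradients available. Suppose $\|\phi\|_\infty\le n^{O(1)}$ whenever $\Phi(\phi)\ge\Phi(0)$. Then $\Phi$ can be maximized to any inverse-polynomial additive error in $\widehat O(|E|)$ work and $\widehat O(1)$ depth.

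## Boosted Wasserstein Projection

### Dual Formulation and Algorithmic Design

Call $(\pi^-,\pi^+)$ *dual feasible* if $\pi^-_i-\pi^+_j\le C_{ij}$ for all $i,j$. Applying Theorem 8 to a union of trees gives a separation oracle. It is crude in the transport cost and accurate in the constraints.

**Lemma 9 (Separation).** Let $m\ge0$ have mass $\|r\|_1$, let $\tau,\xi'$ be moderate, and let $0\le\xi\le n^{O(1)}$. A procedure $\mathrm{Separate}(m,\tau)$ has one of two outcomes.

- It returns a dual feasible pair with $\langle\pi^-,m\rangle-\langle\pi^+,b\rangle\ge\tau$ for all $b\in\mathcal B_\xi$.
- It accepts. Then $W(m,b)\le\alpha\tau$ for some $b\in\mathcal B_{\xi+\xi'}$, where $\alpha=\widehat O(1)$.

It takes $\widehat O(M)$ work and $\widehat O(1)$ depth.

The next algorithm removes the factor $\alpha$.

**Algorithm 2: Boost$(r,\tau)$**

Put $\gamma=\varepsilon^p/\alpha$. Run $O(\gamma^{-2}\log n)$ rounds of multiplicative weights. The coordinates are the triples $(S,i,j)$ with $i,j\in S$, together with one coordinate of loss zero. At an iterate $x$:

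1. Send mass $X_{Sij}=\tau x_{Sij}/C_S$ from $i$ to $j$ at price $C_S$.
2. If row $i$ sends more than $r_i$, delete the excess, cheapest sets first and proportionally within a set. Call the result $\bar X$. Let $\theta_i$ be the largest price at which row $i$ lost mass, or $0$ if it lost none. Let $\Delta$ be the total priced cost deleted.
3. If $\Delta>\gamma\tau/2^{p+1}$, put $L_{Sij}=\min(C_S,\theta_i)$.
4. Otherwise let $m$ be the measure obtained from $r$ by applying $\bar X$, with unsent mass left in place. Call $\mathrm{Separate}(m,\gamma\tau)$. If it accepts, output this plan. If not, define $L$ from its output by formula (7) in the appendix.
5. Use the loss $L_{Sij}/(2^pC_S)$.

**Lemma 10 (Guarantees for Boost).** Let $\tau$ be moderate, and suppose $(1+\varepsilon)W(r,b^*)\le\tau$ for some $b^*\in\mathcal B_\xi$. Then Algorithm 2 yields a plan from $r$ to some $m$, with $O(M)$ nonzero entries and cost at most $\tau$, such that $W(m,b)\le\varepsilon^p\tau$ for some $b\in\mathcal B_{\xi+\xi'}$. It takes $\widehat O(M\varepsilon^{-2p})$ work and $\widehat O(\varepsilon^{-2p})$ depth.

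### Computational Complexity

*Proof of Theorem 1.*

**Step 1: small cost implies small violation.** Put $\tau_{\min}=\xi/(4N)$. If $W(m,b)\le\tau_{\min}$, then $\|m-b\|_1\le2\tau_{\min}$, so $|G_l(m)-G_l(b)|\le\xi/2$. If $r\in\mathcal B_\xi$, return the diagonal plan. Otherwise $\mathrm{OPT}>\tau_{\min}$.

**Step 2: iterate and glue.** Suppose $\tau\ge(1+\varepsilon)\mathrm{OPT}$. Starting from $r$, apply Lemma 10 repeatedly with budgets $\tau_t=(2\varepsilon)^{pt}\tau$. Each call starts from the previous output and relaxes the tolerance by $\xi'$. Its hypothesis holds because $(1+\varepsilon)\varepsilon^p\le(2\varepsilon)^p$.

After $O(\log n)$ calls the budget is below $\tau_{\min}$. Choose $\xi'$ so that the total relaxation is at most $\xi/2$. By Step 1, the last measure lies in $\mathcal B_\xi$.

Glue consecutive plans by the northwest-corner rule at each intermediate point. This uses prefix sums, and the numbers of nonzero entries at most add. By Minkowski's inequality, the glued plan costs at most
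$$\Big(\sum_t\tau_t^{1/p}\Big)^p\le(1-2\varepsilon)^{-p}\tau .$$

**Step 3: search for $\tau$.** Call a run successful if it ends in $\mathcal B_\xi$. Every successful run obeys the cost bound above, and every $\tau\ge(1+\varepsilon)\mathrm{OPT}$ succeeds. Bisection over the values $\tau_{\min}(1+\varepsilon)^t$ finds a successful $\tau\le(1+\varepsilon)^2\mathrm{OPT}$ in $O(\log n)$ runs. ∎

## Conclusion

For powers of a metric, POT and separable convex constraints on a marginal can be handled at relative accuracy in almost-linear work and subpolynomial depth. The results are asymptotic. The subpolynomial factors are large, and we report no experiments. When the optimum is comparable to $\|C\|_{\max}$ times the total mass, additive methods have the better dependence on $\varepsilon$. We leave open polylogarithmic depth for Theorem 1, and general convex penalties on both marginals at once.

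## References

- Adil, Kyng, Peng, and Sachdeva (2019). Iterative refinement for $\ell_p$-norm regression. *SODA*.
- Agarwal, Chang, and Xiao (2019). Efficient algorithms for geometric partial matching. *SoCG*.
- Andoni, Stein, and Zhong (2020). Parallel approximate undirected shortest paths via low hop emulators. *STOC*.
- Awerbuch, Azar, and Plotkin (1993). Throughput-competitive on-line routing. *FOCS*.
- van den Brand, Gholizadeh, Jiang, and de Vos (2025). Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274.
- Chen, Kyng, Liu, Peng, Probst Gutenberg, and Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- Chen, Peng, and Wang (2021). 2-norm flow diffusion in near-linear time. *FOCS*.
- Cohen (1995). Approximate max-flow on small depth networks. *SIAM J. Comput.*
- Haeupler, Jiang, Long, Saranurak, and Wang (2025). Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456.
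- Haeupler, Räcke, and Ghaffari (2022). Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. *STOC*.
- Jordan, Kinderlehrer, and Otto (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*
- Khandekar, Khot, Orecchia, and Vishnoi (2007). On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley.
- Li (2020). Faster parallel algorithm for approximate shortest path. *STOC*.
- Mendel and Naor (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*
- Miller, Peng, Vladu, and Xu (2015). Improved parallel algorithms for spanners and hopsets. *SPAA*.
- A. D. Nguyen, T. D. Nguyen, Q. M. Nguyen, H. H. Nguyen, L. M. Nguyen, and Toh (2024). On partial optimal transport: revising the infeasibility of Sinkhorn and efficient gradient methods. *AAAI*. arXiv:2312.13970.
- Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
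- Rahimi and Recht (2007). Random features for large-scale kernel machines. *NIPS*.
- Shalev-Shwartz (2012). Online learning and online convex optimization. *Found. Trends Mach. Learn.*
- Sherman (2017). Generalized preconditioning and undirected minimum-cost flow. *SODA*.
- Truong, Pham, Nguyen, Luong, and Tran (2026). Accelerated Sinkhorn algorithms for partial optimal transport. arXiv:2601.17196.
- Zuzic (2023). A simple boosting framework for transshipment. *ESA*.

# Appendix

## Additional Related Literature

Truong et al. (2026) accelerate Sinkhorn for POT in the additive setting. A recent preprint, *Maximum Flow and Minimum-Cost Flow in Near-Linear Time* (arXiv:2612.21496), improves the sequential bound in Table 1.

For balanced transport with $p=1$, Sherman (2017) boosts crude approximations to relative error $\varepsilon$. Li (2020) and Andoni, Stein, and Zhong (2020) reach polylogarithmic depth. Zuzic (2023) shows that a crude dual solver suffices, and Algorithm 2 follows that scheme.

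Haeupler et al. (2025) approximate undirected minimum-cost flow in subpolynomial depth. Their error is in the amount of flow sent. In POT, giving up one unit of mass can lower the optimum by an arbitrary factor.

Lemma 5 plays the role of a length-constrained expander decomposition (Haeupler, Räcke, and Ghaffari 2022). Its proof combines the entropy potential of Khandekar et al. (2007), exponential prices (Awerbuch, Azar, and Plotkin 1993) and path counting (Cohen 1995). Theorem 8 uses iterative refinement (Adil et al. 2019). Chen, Peng, and Wang (2021) use refinement with exact vertex terms in a sequential algorithm for quadratic energies. The home trees in Lemma 9 come from Mendel and Naor (2007).

## Revisiting Feasibility for POT

### Proof of Corollary 2

For (1), $G(b)=s-\sum_j\min(b_j,c_j)$. Completing an optimal partial plan by leaving unused mass in place gives $G\le0$. Hence $\mathrm{OPT}\le\mathbf{POT}$.

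Take $X$ from Theorem 1, with column sums $b$, and scale column $j$ down to mass $\min(b_j,c_j)$. At least $s-\xi$ mass remains. If more than $s$ remains, scale the whole plan down. Otherwise add the missing mass between the unused marginals by the northwest-corner rule, at cost at most $N\xi$.

For integer data, either $\sum_j\min(r_j,c_j)\ge s$ and a diagonal plan is optimal, or $\mathbf{POT}\ge1$. So $\xi=\varepsilon/N$ suffices. ∎

### Proof of Corollary 3

For (i), use tolerance $\xi/N^3$, where we may assume $\xi\le1$. Mix the output, with weight $\xi/N^2$, with any plan from $r$ to the given point.

For (ii), run Theorem 1 with $G=F-\beta$ and tolerance $\xi/2$. Every $\beta$ at least the minimum in (ii) gives a plan within the cost bound. Success can be checked, and the algorithm halts within its bounds for every $\beta$. Bisect on $\beta$ to precision $\xi/2$.

For (iii), run (ii) in parallel for the $\widetilde O(1/\varepsilon)$ budgets $\xi(1+\varepsilon)^t$, up to the first that exceeds $N^2$. The best plan has additive error $O(\xi)$. Rescale $\xi$. ∎

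## Multilevel Test for Linear Objectives

### Proof of Lemma 5 (Coarsening)

We mix probability distributions along short walks and raise the prices of heavily used edges. Vertices whose distributions have become close are then joined by stars.

**Step 1: tokens and links.** Attach to each vertex $v$ a loop of capacity $\deg v$. Walks never use loops. Every edge or loop $e$ has a price $\rho_e$, initially $1/\Lambda$. An *epoch* of $e$ is a maximal period of constant price.

In each epoch, $e$ has a *token* $x$ at each end, of mass $\mu_x=u_e\rho_e$. A loop has one token. Let $\mathcal H$ be the set of powers of two in $[\ell_{\min},2\Lambda\ell_{\max}]$. For each $h\in\mathcal H$, a token carries a probability distribution $P_x^h$ on tokens, fixed when $x$ is created. An initial token carries the point mass $\mathbf 1_x$.

An *$h$-link* consists of two current tokens and a possibly empty walk $Q$ between their vertices such that
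$$\sum_{e\in Q}\lceil\Lambda\rho_e\rceil\le2\Lambda,\qquad\sum_{e\in Q}\lceil\Lambda\ell_e/h\rceil\le2\Lambda.\tag{3}$$
Such a walk has $\rho(Q)\le2$, $\ell(Q)\le2h$ and at most $2\Lambda$ edges. Conversely, $\rho(Q)\le1$ and $\ell(Q)\le h$ imply (3).

Links receive weights. Let $A^h_{xx'}=A^h_{x'x}$ be the total weight of $h$-links between $x$ and $x'$. There are two kinds of *resources*.

- A token $x$ has capacity $\mu_x$ and load $\sum_{h,x'}A^h_{xx'}$.
- An epoch of $e$ has capacity $u_e$. Its load is the weight placed during that epoch on links through $e$, with multiplicity.

A resource is *full* once its load reaches a third of its capacity.

**Step 2: one round.** Let $D=O(\log n)$ be sufficiently large and put $\omega=1/(72D^{3/2})$. For each $h$, use fresh randomness to compute sketches $s_x\in\mathbb R^D$ with $\|s_x\|_2\le2$ and
$$\tfrac14\|P_x-P_{x'}\|_1-\tfrac12\omega^2\le\|s_x-s_{x'}\|_2^2\le4\|P_x-P_{x'}\|_1+\tfrac12\omega^2.\tag{4}$$
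To do so, let $Z$ have independent standard Cauchy entries. For $t=\|P_x-P_{x'}\|_1\le2$,
$$\mathbb E\,|e^{\mathrm i\langle Z,P_x\rangle}-e^{\mathrm i\langle Z,P_{x'}\rangle}|^2=2(1-e^{-t})\in[t/2,2t].$$
These are the random features of Rahimi and Recht (2007). Form a unit vector from $O(\omega^{-4}\log n)$ independent features. Hoeffding's inequality and a Johnson–Lindenstrauss projection give (4).

A link from $x$ to $x'$ is *eligible with label $(i,t)$*, for an integer $t$, if $s_x(i)\le t\omega$ and $s_{x'}(i)\ge(t+1)\omega$. There are $\widetilde O(1)$ labels. By (4):

- an eligible link has $\|P_x-P_{x'}\|_1\ge\delta_0:=\omega^2/8$;
- if neither a link nor its reverse is eligible, then $\|P_x-P_{x'}\|_1\le\delta_1:=18D\omega^2$.

At the start of a round no current resource is full. For $j=0,1,\dots$, add weight $2^j\theta$ to each labelled eligible link that uses no full resource. Choose $\theta=n^{-O(\Lambda)}$ so that step $0$ adds at most a third of any capacity. Each later increment of a load is at most twice the preceding one, so loads never exceed capacities. Stop when every eligible link uses a full resource.

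Finally, each $e$ that has a full epoch or a full token starts a new epoch at price $(1+\eta)\rho_e$. Each of its tokens $x$ is *retired* and replaced by $x^+$, with
$$P^h_{x^+}=2\eta\,\mathbf 1_{x^+}+(1-2\eta)\Big(P_x^h+\sum_{x'}\frac{A^h_{xx'}}{2\mu_x}(P^h_{x'}-P^h_x)\Big).\tag{5}$$
Here $\eta=\delta_0^2/(768|\mathcal H|S_0)$, where $S_0=O(\log n)$ bounds the logarithm of the number of tokens. There will be only polynomially many rounds.

**Step 3: prices grow little.** Let $\mu_0$, $\mu_1$ and $\mu_R$ be the total masses of the initial, current and retired tokens. Then $\mu_0=4U/\Lambda$ and $\mu_1=\mu_0+\eta\mu_R$. Let $F_h$ be the total weight of $h$-links, and put $F=\sum_hF_h$.

In a finished epoch of $e$, the mass $u_e\rho_e$ is at most three times the sum of its token loads and $\rho_e$ times its epoch load. Each link has two ends and price at most 2, and each epoch has at most two tokens. Hence $\mu_R\le24F$.

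Fix $h$, and let $S_x\in[0,S_0]$ be the entropy of $P_x^h$. By Pinsker's inequality, the entropy of $(P+P')/2$ exceeds the average of the two entropies by at least $\|P-P'\|_1^2/8$. Concavity and (5) give
$$\mu_x(S_{x^+}-S_x)\ge-2\eta\mu_xS_0+\sum_{x'}A^h_{xx'}\Big(\frac{S_{x'}-S_x}2+\frac{\delta_0^2}8\Big).$$
Sum this over retired tokens. Since $\mu_x\le\mu_{x^+}$, the left side telescopes to at most $\mu_1S_0$. The last term, summed over *all* tokens, equals $\delta_0^2F_h/4$ by symmetry. Current tokens contribute at most $\mu_1S_0$ to that sum. Therefore
$$\delta_0^2F_h/4\le(2\mu_1+2\eta\mu_R)S_0\le4\mu_1S_0 .$$
It follows that $\eta\mu_R\le24\eta F\le\mu_1/2$. After every round, then,
$$\mu_1\le2\mu_0,\qquad\mu_R\le\mu_0/\eta.\tag{6}$$
In particular, each price rises at most $J=\lceil\log_{1+\eta}(8U/u_{\min})\rceil=\widetilde O(1)$ times. We run $(\Lambda+2)J+1$ rounds.

By (6), all resource capacities stay polynomially bounded, so a round has $O(\Lambda\log n)$ doubling steps. Links are never listed. Use a dynamic program whose state is a vertex together with the two partial sums in (3). Forward and backward counts give all loads, and also all sums $\sum_{x'}A^h_{xx'}z_{x'}$ for a given vector $z$. Replaying (5) then gives the values $\langle Z,P_x^h\rangle$. This proves the work and depth bounds.

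**Step 4: the network $H'$.** For each $h$, sketch all tokens once more. Partition them by $O(\log n)$ independent randomly shifted grids of side $1/(4\sqrt D)$.

By (4), tokens in one cell have $\|P_x-P_{x'}\|_1\le1$. If $\|P_x-P_{x'}\|_1\le\delta_1$, the sketches are at $\ell_1$ distance at most $9D\omega$, so one grid separates them with probability at most $1/2$. With high probability, every such pair shares some cell.

For each occupied cell, create a center. For each token $x$ in the cell, join the center to the vertex of $x$ by a *star edge* of capacity $\mu_x$ and length $h$. Also keep a copy of every original edge $e$, with length $\ell_e$ and capacity $u_e\min(1,\rho_e)$ at the final price. The size and capacity bounds follow from (6).

**Step 5: proof of (a).** Let $(y,z)$ attain (2) for $\phi$, and fix $h$. By (5), $P_x^h$ is the law of the endpoint of the following random walk.

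- At an initial token, stop.
- At $x^+$, stop with probability $2\eta$. Otherwise move to $x$. Then traverse a link at $x$, choosing a link of weight $w$ with probability $w/(2\mu_x)$ and staying at $x$ with the remaining probability.

Each step leads to an older token. The expected number of links traversed is at most $1/(2\eta)$, so the expected $\ell$-length is at most $h/\eta$.

Start mass $\mu_x$ at every token $x$. We claim that the total mass beginning a step at $x$ is at most $\mu_x/\eta$. The link move preserves the measure $\mu$, because $A^h$ is symmetric. Induction from newer to older tokens therefore bounds this mass by
$$\mu_x+(1-2\eta)(1+\eta)\mu_x/\eta\le\mu_x/\eta .$$
Hence a link of weight $w$ carries mass at most $w/\eta$, and an edge $e$ carries at most $(J+1)u_e/\eta$.

Let $R_x$ be the expected $(z\ell+y)$-length of the walk from $x$. We have shown that
$$R_x\le zh/\eta+R'_x\quad\text{with}\quad\sum_x\mu_xR_x'\le\frac{J+1}{\eta}\sum_eu_ey_e .$$

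The walks from two tokens in one cell can be coupled to end together with probability at least $1/2$. The values of $\phi$ at their vertices thus differ by at most $2(R_x+R_{x'})$. Give each center the value at a token of least $R_x$ in its cell. The difference across the star edge of $x$ is then at most $4R_x$. Summing over scales and grids proves (a).

**Step 6: proof of (b).** Let $(y',z)$ attain (2) for $\phi'$. Let $Y_x$ be the sum of $y'$ over all star edges of token $x$. For each edge or loop $e$, define $y_e$ by
$$u_ey_e=\sum_{x\text{ a token of }e}\mu_xY_x+u'_{\bar e}\,y'_{\bar e},$$
where $\bar e$ is the copy of $e$ and the last term is absent for loops. Write $y_v$ for the value on the loop at $v$. The sum of $u_ey_e$ over edges and loops equals $\sum u'y'$.

Put $w_e=y_e+4z\ell_e$. We claim that every path $Q$ from $v$ to $v'$ with at most $\Lambda$ edges satisfies
$$|\phi'_v-\phi'_{v'}|\le\Lambda y_v+\Lambda y_{v'}+w(Q).$$

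In some round, no price rises on $Q$ or on its two end loops. None of their resources is full at the end of that round. So no link built from them was eligible in it.

Lay out the edges of $Q$ as consecutive intervals, with that round's prices as lengths. Mark the edges that meet a uniformly shifted copy of $\mathbb Z$, and mark the two loops. An edge is marked with probability $\min(1,\rho_e)$.

Consider a maximal nonempty stretch $Q'$ of unmarked edges. It has $\rho(Q')\le1$. Together with the adjacent tokens $x,x'$ of the neighboring marked edges, it forms an $h$-link for the scale with $\ell(Q')\le h<2\ell(Q')$. These tokens therefore share a cell, and $\phi'$ changes by at most $4z\ell(Q')+Y_x+Y_{x'}$ across $Q'$.

Across a marked edge, $\phi'$ changes by at most $z\ell_e+y'_{\bar e}$. Taking expectations and using $\rho_e=\mu_x/u_e$ proves the claim.

Now run Bellman–Ford from $\phi^0_v=\phi'_v+\Lambda y_v$:
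$$\phi^{j+1}_v=\min\Big(\phi^j_v,\ \min_{e=vv'}(\phi^j_{v'}+w_e)\Big),\qquad\phi=\frac1\Lambda\sum_{j<\Lambda}\phi^j .$$
The claim gives $|\phi^j_v-\phi'_v|\le\Lambda y_v$ for $j\le\Lambda$. This is the second inequality of (b). For $e=vv'$, telescoping gives
$$\phi_v-\phi_{v'}\le w_e+(\phi^0_v-\phi^\Lambda_v)/\Lambda\le w_e+2y_v .$$
Thus $\|\phi\|_H\le4z+\sum_{e\in E}u_ey_e+2\sum_v\deg(v)y_v\le4\|\phi'\|_{H'}$. ∎

### Proof of Lemma 6 (Linear Test)

Join a new vertex $o$ to every vertex by an edge of length $\lambda$ and capacity $1/\lambda$. Call the result $H_0$. If $\phi_o=0$, then $\|\phi\|_{H_0}\le1$ implies $\phi\in\Omega(\lambda)$, which in turn implies $\|\phi\|_{H_0}\le2$.

Extend $d/t$ to a vector $d_0$ of sum zero. It suffices to find $\phi$ with $\langle\phi,d_0\rangle>\|\phi\|_{H_0}$, or to conclude that $\langle\phi,d_0\rangle\le\alpha_1$ on $\Omega(\lambda)$. Apply Lemma 5 repeatedly with $\Lambda=\lceil e^{\sqrt{\log n}}\rceil$ to build $H_1,\dots,H_L$, where $L=O(\sqrt{\log n})$. Since $\Lambda^L=n^{O(1)}$, all these networks have moderate data.

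**Step 1: smoothing.** At level $j$ we either find $\phi$ with $\langle\phi,d_j\rangle>\|\phi\|_{H_j}$, or find $f\in\mathcal K$ with $|d_j-Bf|\le\deg/\Lambda$ at every vertex.

If $|d_j(v)|>\deg v$ for some $v$, a signed indicator of $v$ serves as $\phi$. Otherwise let $n_j$ be the number of vertices, put $\beta=2\Lambda\ln(2n_j)$, and define
$$x(f)=\frac{d_j-Bf}{\deg},\qquad\Psi(x)=\frac1\beta\ln\sum_v(e^{\beta x_v}+e^{-\beta x_v}).$$
The function $\Psi$ dominates $\|x\|_\infty$, is $\beta$-smooth in $\ell_\infty$, and satisfies $\langle\nabla\Psi(x),x\rangle\ge\Psi(x)-1/(2\Lambda)$.

Start at $f=0$. Put $\phi=\nabla\Psi(x(f))/\deg$, and let $f^*$ maximize $\langle\phi,Bf^*\rangle$ over $\mathcal K$. Either $\phi$ is the required potential, or $\langle\nabla\Psi(x(f)),x(f^*)\rangle\le0$. In the second case, moving a fraction $\theta$ of the way to $f^*$ gives
$$\Psi_{\rm new}\le(1-\theta)\Psi+\theta/(2\Lambda)+2\beta\theta^2 .$$
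With $\theta=1/(8\beta\Lambda)$, we reach $\Psi\le1/\Lambda$ in $O(\theta^{-1}\log\Lambda)$ steps. We then pass $d_{j+1}=(d_j-Bf)/9$ to the next level, extended by zero.

**Step 2: lifting a potential.** Suppose $\langle\phi',d_{j+1}\rangle>\|\phi'\|_{H_{j+1}}$. For the potential $\phi$ of Lemma 5(b),
$$\langle\phi,d_j\rangle=9\langle\phi',d_{j+1}\rangle+\langle\phi-\phi',d_j-Bf\rangle+\langle\phi,Bf\rangle>(9-1-4)\|\phi'\|_{H_{j+1}}\ge\|\phi\|_{H_j}.$$
So a potential found at any level lifts to level $0$.

**Step 3: acceptance.** Accept if smoothing finds a flow at every level. Extend any $\phi\in\Omega(\lambda)$ through the levels by Lemma 5(a). With $U$ the total capacity of $H_0$,
$$\langle\phi,d_0\rangle\le2\sum_{j\le L}(9\kappa)^j+2\lambda U(9\kappa/\Lambda)^L .$$
A suitable $L=O(\sqrt{\log n})$ makes the last term at most 1. The right side is then $\exp(O(\sqrt{\log n}\log\log n))$. ∎

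## Rounding Algorithm

### Proof of Theorem 7 (Guarantees for Round-Dual)

At the start of stage $i$ we have $a\ge0$ and
$$\langle\phi,d+a\rangle\le t_i\quad\text{for all }\phi\in\Omega(\lambda_i).$$
This holds for $i=0$ by the choice of $\Theta$, and an accepting call preserves it. It cannot hold for $i=L$, because $\langle\psi^*,d+a\rangle\ge1>t_L$. So some stage $i$ has no accepting call.

In that stage, the losses on the two simplices of mass $\delta$ have scale at most $\delta\lambda_{i+1}=\Theta t_i$. By Lemma 4, the average regret is at most $t_i$. The average potential $\phi\in\Omega(\lambda_{i+1})$ therefore satisfies
$$\langle\phi,d+a'\rangle\ge2t_i\quad\text{for all }a'\in\mathcal A .$$

Put $S_x=\{\phi>x\}$ for $x>0$ and $S_x=\{\phi<x\}$ for $x<0$. For every vector $w$ and measurable set $K$,
$$\langle\phi^K,w\rangle=\int_K\operatorname{sgn}(x)\,w(S_x)\,dx .$$

Choose $a'$ as follows. Remove up to $\delta$ of the mass of $a$ from vertices with $\phi>0$, in decreasing order of $\phi$. If $\min\phi<0$, add mass $\delta$ at a minimizer. Write $e=d+a$. For nonempty $S_x$,
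$$\operatorname{sgn}(x)\,(d+a')(S_x)=\begin{cases}\max\{d(S_x),\,e(S_x)-\delta\},&x>0,\\-e(S_x)-\delta,&x<0.\end{cases}$$
Let $K=\{x:\operatorname{sgn}(x)\,e(S_x)>\delta\}$. Integrating gives
$$2t_i\le\langle\phi^I,d\rangle+\langle\phi^K,e\rangle .$$

Suppose $|K|\ge\lambda_i$. A subset $K'$ of measure $\lambda_i$ would give $\phi^{K'}\in\Omega(\lambda_i)$ with $\langle\phi^{K'},e\rangle>\delta\lambda_i=t_i$, contradicting the invariant. Hence $\phi^K\in\Omega(\lambda_i)$, and $\langle\phi^K,e\rangle\le t_i$.

It follows that $\langle\phi^I,d\rangle\ge t_i\ge t_0$. Since $I\subseteq(0,\infty)$, we also have $0\le\phi^I\le\lambda$. Finally, $1/t_0=\exp(O(\log^{0.8}n))$ and $\Theta\le3\alpha_1n^{O(1/L)}=\widehat O(1)$. ∎

### Proof of Theorem 8 (High Accuracy)

Start at $\phi=0$. We show how to remove a $1/\widehat O(1)$ fraction of the optimality gap whenever it exceeds the target error. Then $\widehat O(1)$ iterations suffice. On the set $\{\Phi\ge\Phi(0)\}$, the quantities $\phi$, $\mathcal E(\phi)$ and the gradient of $\mathcal E$ are polynomially bounded.

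**Step 1: a symmetric model of the energy.** For $a\in[q',q]$,
$$|x+y|^a-|x|^a-a|x|^{a-2}xy=a(a-1)y^2\int_0^1(1-t)|x+ty|^{a-2}dt .$$
This is within a factor $K=2^{O(q)}$ of $y^2\max(|x|,|y|)^{a-2}$. To see it, normalize the maximum to 1. Then $|x+ty|\le2$, and $\{t\in[0,1]:|x+ty|<s\}$ has measure at most $4s$ for every $s$. These two facts bound the integral on both sides.

Let $\omega_e(\Delta)$ be this model with $a=q_e$, $x=w_e\nabla_e\phi$ and $y=w_e\Delta$. It is even, increases with $|\Delta|$, and satisfies
$$\omega_e(\theta\Delta)\le\theta^{q'}\omega_e(\Delta)\quad\text{for }0\le\theta\le1 .$$
Put $\omega(\psi)=\sum_e\omega_e(\nabla_e\psi)$ and $\hat g(\psi)=\sum_v\hat g_v(\psi_v)$, where
$$\hat g_v(t)=g_v(\phi_v+t)-g_v(\phi_v)-t\,\partial_v\mathcal E(\phi).$$
Then
$$\hat g(\psi)-K\omega(\psi)\le\Phi(\phi+\psi)-\Phi(\phi)\le\hat g(\psi)-\omega(\psi)/K .$$

Let $\phi+\psi^*$ be optimal. Take a power of two $\Gamma$ with $\Gamma\le\hat g(\psi^*)\le2\Gamma$. Then $\Gamma$ is moderate, the gap is at most $2\Gamma$, and $\omega(\psi^*)\le2K\Gamma$.

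**Step 2: linearizing the vertex terms.** Since $\hat g_v(0)=0$, either the positive or the negative part of $\psi^*$ contributes at least $\Gamma/2$ to $\hat g(\psi^*)$. By symmetry, assume it is the positive part.

For a power of two $\lambda$, put $\psi^\lambda=\min((\psi^*-\lambda)_+,\lambda)$, and let $d^\lambda_v$ be a supergradient of $\hat g_v$ at $\lambda$. Levels below a sufficiently small inverse polynomial contribute at most $\Gamma/4$. Concavity therefore gives
$$\sum_\lambda\langle d^\lambda,\psi^\lambda\rangle\ge\Gamma/4,$$
where the sum is over $O(\log n)$ moderate values.

Fix $\lambda$ with $\langle d^\lambda,\psi^\lambda\rangle\ge\Gamma/O(\log n)$. Truncation does not increase differences, so $\omega(\psi^\lambda)\le2K\Gamma$. Concavity also gives
$$\hat g(\psi)\ge\langle d^\lambda,\psi\rangle\quad\text{whenever }0\le\psi\le\lambda .$$

**Step 3: a network for $\omega$.** Put $\bar\omega=\omega/(2K\Gamma)$ and $J=\lceil\log_2|E|\rceil$. Replace each edge $e$ by parallel edges $j=0,\dots,J$, whose lengths and capacities are defined by
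$$\bar\omega_e(\ell_{ej})=2^{-j},\qquad u_{ej}=2^{-j}/\ell_{ej}.$$
These numbers have closed forms and are moderate. Call the resulting network $H$.

If $\bar\omega(\psi)\le1$, then $\|\psi\|_H\le J+2$. Indeed, take $z=1$ in (2). Since $\bar\omega_e(\Delta)/\Delta$ increases for $\Delta>0$, we have $u_{ej}(|\Delta|-\ell_{ej})_+\le\bar\omega_e(\Delta)$.

Conversely, $\|\psi\|_H\le1$ implies $\bar\omega(\psi/2)\le3$. Indeed, the edge $j=0$ forces $|\nabla_e\psi|\le\ell_{e0}$. If $\ell_{e,j+1}<|\nabla_e\psi|/2\le\ell_{ej}$, then $y_{e,j+1}\ge\ell_{e,j+1}$, so
$$\bar\omega_e(\nabla_e\psi/2)\le2^{-j}\le2u_{e,j+1}\,y_{e,j+1}.$$
Each remaining edge contributes at most $1/|E|$.

**Step 4: progress.** Apply Theorem 7 to a multiple of $d^\lambda$, with witness $\psi^\lambda/(J+2)$, and halve its output. This gives $0\le\psi\le\lambda$ with
$$\langle d^\lambda,\psi\rangle\ge\Gamma/\alpha_3,\qquad\omega(\psi)\le6K\Gamma,\qquad\alpha_3=O(\alpha_2\log^2n).$$
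For $\theta=(12K^2\alpha_3)^{-(q-1)}$,
$$\Phi(\phi+\theta\psi)-\Phi(\phi)\ge\theta\Gamma/\alpha_3-6K^2\theta^{q'}\Gamma=\theta\Gamma/(2\alpha_3).$$
Here $\log(1/\theta)=O(q^2+q\log\alpha_3)=O(\log^{0.9}n)$. The algorithm tries all $O(\log^2n)$ choices of $\Gamma$, $\lambda$ and sign in parallel. It keeps the best of the resulting points and $\phi$. ∎

## Boosted Wasserstein Projection

### From Flows to Plans

The following is a discrete form of the interpolation argument of Peyre (2018).

**Lemma 11.** Let $Y\ge0$ satisfy $Y\mathbf1\le Ka$ for an integer $K\ge1$, and suppose $a'=a-Y\mathbf1+Y^\top\mathbf1\ge0$. Then $W(a,a')\le O(K^{p-1})\langle C,Y\rangle$.

*Proof.* Put $a_t=(1-t)a+ta'\ge(1-t)a$. For each $j\ge0$, divide $[1-2^{-j},1-2^{-j-1}]$ into $K$ steps of length $\theta=2^{-j-1}/K$. On this interval $\theta Y\mathbf1\le a_t$. Moving $\theta Y$ therefore shows that $W(a_t,a_{t+\theta})\le\theta\langle C,Y\rangle$. The triangle inequality gives
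$$W(a,a')^{1/p}\le\sum_{j\ge0}K\big(2^{-j-1}\langle C,Y\rangle/K\big)^{1/p}.\qquad∎$$

### Proof of Lemma 9 (Separation)

Absorb $\xi$ into the $G_l$, so that $\xi=0$. After rescaling $\tau$, it suffices to obtain margin $\tau/16$.

**Step 1: trees.** We use exponential-shift clustering (Miller et al. 2015). For $0<\beta<1$, it partitions a graph by $O(\beta^{-1}\log n)$ rounds of breadth-first search. With high probability, clusters have diameter $O(\beta^{-1}\log n)$. Each vertex shares a cluster with all its neighbors with probability $1-O(\beta)$.

For each power of two $h\ge1/2$, apply it to the graph in which points are adjacent when they share a cover set of price at most $h$. A search round on this graph takes $O(M)$ work. At the first scale above $2N$, use the trivial partition and stop. Refine each partition by those of larger scale. Join each cluster of scale $h$ to its parent by an edge of length $h$.

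This gives a tree $T$ with leaf set $V$. Two leaves whose lowest common cluster has scale $h$ are at tree distance between $h$ and $2h$. Take $\beta$ to be a small multiple of $1/\log n$. Then:

- all pairs satisfy $C_{ij}\le\widetilde O(1)\,\mathrm{dist}_T(i,j)$;
- with probability at least $1/2$, a given $j$ stays with its neighbors at every scale, and then $\mathrm{dist}_T(i,j)\le8C_{ij}$ for all $i$.

Build $O(\log n)$ independent trees. Assign each $j$ a *home tree* in which it stays with its neighbors, and let $\hat\jmath$ be its leaf there.

Form a graph from these trees and one further node for each $i\in V$. Join node $i$ to its leaf in every tree by a *port* edge. The graph is connected and has $|E|=\widetilde O(n)$ edges.

**Step 2: the dual problem.** Put $\chi=|E|^{1/q}=\widehat O(1)$ and $\sigma=\tau/(nN)$. Define $\mathcal E$ by the following weights and exponents.

- A tree edge has $w_e=\tau/\ell_e$ and $q_e=q$.
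- A port of $i$ has $w_e=2\chi(m_i+\sigma)$ and $q_e=q'$.

For $\nu\in[0,2/\xi']^k$, let
$$\Phi_\nu(\phi)=\sum_im_i\phi_i+\sum_j\min_{0\le x\le\|r\|_1}\Big(\sum_l\nu_lG_{lj}(x)-x\phi_{\hat\jmath}\Big)-\mathcal E(\phi).$$
Put $Z=1+\mathcal E(\phi)$, and let $y_i$ be the largest value of $|\nabla_e\phi|$ on a port of $i$. Hölder's inequality gives $\langle m,y\rangle\le Z/2$. On tree edges, $|\nabla_e\phi|\le Z\ell_e/\tau$.

We check that Theorem 8 applies. Suppose $\Phi_\nu(\phi)\ge\Phi_\nu(0)$. Taking $x=m_j$ shows that $\Phi_\nu(\phi)\le n^{O(1)}-\mathcal E(\phi)/2$. So the energy, and with it every difference of $\phi$, is polynomially bounded. Taking all $x=0$, and then all $x=\|r\|_1$, bounds $\phi$ from below and from above.

The function $\nu\mapsto\max_\phi\Phi_\nu(\phi)$ is concave and $n^{O(1)}$-Lipschitz. Maximize it by $k$ nested ternary searches. By concavity, an evaluation error $\delta$ loses at most $2\delta$ per search step. Thus $O(\log^kn)$ calls to Theorem 8 find $(\nu,\phi)$ within 1 of the joint maximum.

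**Step 3: the case $\Phi_\nu(\phi)\ge1$.** For $b\in\mathcal B_0$, taking $x=b_j$ gives
$$\sum_im_i\phi_i-\sum_jb_j\phi_{\hat\jmath}\ge Z .$$
Return
$$\pi^-_i=\frac{\tau}{8Z}(\phi_i-y_i),\qquad\pi^+_j=\frac\tau{8Z}\phi_{\hat\jmath}.$$
Following the port of $i$ into the home tree $T$ of $j$ gives $\pi^-_i-\pi^+_j\le\mathrm{dist}_T(i,j)/8\le C_{ij}$. The margin is at least $\tau/16$.

**Step 4: the case $\Phi_\nu(\phi)<1$.** Accept. The joint maximum is at most 2. By the minimax theorem and Fenchel duality, there are $b\ge0$ and a flow $f$, with supplies $m_i$ at the nodes $i$ and demands $b_j$ at the leaves $\hat\jmath$, such that
$$\frac2{\xi'}\sum_lG_l(b)_++\sum_e\sup_x\big(f_ex-|w_ex|^{q_e}\big)\le2 .$$
Hence $b\in\mathcal B_{\xi'}$. Testing $|w_ex|=1$ on a single port gives $|f_e|\le3w_e$. Testing $|w_ex|=1/\chi$ on all tree edges gives $\sum_{\text{tree edges}}\ell_e|f_e|\le3\chi\tau$.

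Decompose the flow in each tree into paths between leaves. Let $Y_{ij}$ be the total flow from leaves of $i$ to leaves of $j$. Flow enters a tree only through ports. Therefore
$$Y\mathbf1\le\widetilde O(\chi)(m+\sigma\mathbf1),\qquad Y\mathbf1-Y^\top\mathbf1=m-b,\qquad\langle C,Y\rangle\le\widetilde O(\chi\tau).$$
Lemma 11 gives a plan from $m+\sigma\mathbf1$ to $b+\sigma\mathbf1$ of cost $\widetilde O(\chi^p)\tau$. Scale row $i$ by $m_i/(m_i+\sigma)$ and column $j$ by $b_j/(b_j+\sigma)$. At most $n\sigma$ of the mass of $m$ is left unmatched, and matching it arbitrarily costs at most $\tau$. So $W(m,b)\le\widehat O(\tau)$. ∎

### Proof of Lemma 10 (Guarantees for Boost)

Take an optimal plan from $r$ to $b^*$. Assign each off-diagonal entry to a cover set of price at most $(1+\varepsilon)C_{ij}$. The result $X^*$ has priced cost at most $\tau$, so it corresponds to a point $x^*$ of the simplex.

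We show that every round that does not accept satisfies
$$|L_{Sij}|\le2^pC_S,\qquad\langle L,X-X^*\rangle\ge\gamma\tau/2^{p+1}.$$
Each such round has regret at least $\gamma/2^{2p+1}$ against $x^*$. By Lemma 4, some round must accept.

**Rounds that use line 3.** Here $\langle L,X\rangle=\Delta+\langle\theta,r\rangle$, while $\langle L,X^*\rangle\le\langle\theta,r\rangle$. The margin is at least $\Delta$.

**Rounds that use line 4.** Put $K=2^{p-1}$, so that $C_{jj'}\le K(C_{ji}+C_{ij'})$. Define
$$\sigma_i=\min\Big(\pi_i^+,\ \min_{S\ni i,\ j\in S}(\pi^+_j+KC_S)\Big).$$
Dual feasibility and this relaxed triangle inequality give
$$\pi_i^-\le\sigma_i\le\pi_i^+,\qquad\pi_j^--KC_S\le\sigma_i\le\pi_j^++KC_S\quad\text{for }i,j\in S .$$

Let $s^-_S=\max_{j\in S}\pi^-_j$ and $s^+_S=\min_{j\in S}\pi_j^+$, so that $s_S^--s_S^+\le C_S$. Let $\sigma_{Si}$ be the point of $[\min(s_S^-,s_S^+),\,s_S^+]$ nearest to $\sigma_i$. Put
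$$L_{Sij}=(\sigma_{Si}-\sigma_i)+(\pi_j^--s_S^+)_+ .\tag{7}$$
Then $|L_{Sij}|\le(K+1)C_S\le2^pC_S$. Moreover,
$$\pi^-_j\le\sigma_i+L_{Sij}\le\pi_j^+ .$$
Indeed, the middle term lies in $[s_S^-,s_S^+]$ if that interval is nonempty, and otherwise equals $\max(s_S^+,\pi^-_j)$.

Sum these inequalities over the moved mass, and use $\pi^-_i\le\sigma_i\le\pi^+_i$ for the mass that stays. This gives
$$\langle\sigma,r\rangle+\langle L,\bar X\rangle\ge\langle\pi^-,m\rangle,\qquad\langle\sigma,r\rangle+\langle L,X^*\rangle\le\langle\pi^+,b^*\rangle .$$
Hence $\langle L,X-X^*\rangle\ge\gamma\tau-2^p\Delta\ge\gamma\tau/2$.

**Output and complexity.** On acceptance, Lemma 9 gives $W(m,b)\le\alpha\gamma\tau=\varepsilon^p\tau$ for some $b\in\mathcal B_{\xi+\xi'}$.

Within a set $S$, both kinds of loss are a function of $i$ plus a function of $j$. The weights on $S\times S$ therefore have rank one. Apart from its call to Separate, a round takes $\widetilde O(M)$ work and $\widetilde O(1)$ depth.

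Finally, replace each block of $\bar X$ by the northwest-corner plan with the same marginals. It has at most $2|S|$ nonzero entries, each of cost at most $C_S$ per unit of mass. The total cost is at most $\tau$. ∎
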